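# On exact thresholds for synchronization and consensus induced by a common multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical nonlinear nodes that are diffusively coupled over a connected undirected graph and driven by one common state-dependent noise. Russo and Shorten proved that such a network synchronizes when $\sigma\lambda_2$, the coupling strength times the algebraic connectivity, exceeds a constant built from worst-case bounds on the node dynamics. We replace this sufficient condition with necessary and sufficient ones.

First, for a one-sided Lipschitz drift and a Lipschitz, strongly monotone diffusion, we assume their inequality only at infinity. The network then synchronizes uniformly in the initial state if and only if $\sigma\lambda_2$ exceeds the Lyapunov exponent of a single node.

Second, we show that almost sure synchronization can persist far below this threshold. Consider scalar nodes with diffusion $\nu x$, $\nu>0$, and an analytic drift $f$ with $\limsup_{|x|\to\infty}f'(x)<\nu^2/2$. They synchronize exponentially from every initial state if and only if $f$ is not odd or $\sigma\lambda_\pm>f'(0)-\nu^2/2$. Here $\lambda_\pm\ge\lambda_2$ is the least Laplacian eigenvalue on an anti-synchrony subspace, and it is infinite for almost all graphs. In particular, on almost all graphs a bistable decision network reaches consensus for every positive coupling strength and noise intensity.

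## 1 Introduction

A disturbance shared by all the nodes of a network can help them to agree. A basic model of this effect is

$$dx_i=\Big[f(t,x_i)+\sigma\sum_{j}a_{ij}(x_j-x_i)\Big]dt+g(t,x_i)\,db,\qquad i=1,\dots,N,\tag{1}$$

where $x_i\in\mathbb R^n$ and $b$ is a scalar Brownian motion. Let $K_f$ be a one-sided Lipschitz constant of $f$, and let $K_g$ and $\bar K_g$ be Lipschitz and monotonicity constants of $g$. For $g$ linear in $x$, Russo and Shorten [13, Theorem 2] proved almost sure exponential synchronization when

$$\sigma\lambda_2>K_f+\kappa,\qquad \kappa:=\tfrac12K_g^2-\bar K_g^2.\tag{2}$$

Condition (2) treats the nodes as if they were always in their least favorable state. For bistable nodes it therefore asks for strong coupling or strong noise. This paper determines what is actually needed when $\bar K_g>0$, which includes every case in which noise lowers the threshold in (2).

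- **Theorem 1** allows time-varying $f$ and nonlinear $g$, and assumes (2) only at infinity. Synchronization that is uniform in the initial state then holds if and only if $\sigma\lambda_2>\Lambda$, where $\Lambda\le K_f+\kappa$ is the Lyapunov exponent of one node.
- **Theorem 2** goes below this threshold. It concerns $g=\nu x$ and a dissipative analytic $f$ with $f(0)=0$ and $Df(0)$ diagonalizable. If $\sigma\lambda_2$ exceeds the growth rate of *relative* errors, the only obstructions to synchronization are certain invariant cones of the noise-free network.
- **Theorem 3** solves the problem completely for scalar dissipative analytic nodes with $g=\nu x$. The exact condition involves a graph invariant $\lambda_\pm$ in place of $\lambda_2$. It is vacuous if $f$ is not odd, and it is vacuous on almost all graphs.

Section 2 collects the tools and Section 3 states the problem. The theorems are proved in Section 4 and applied to collective decisions in Section 5.

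### Related Work

The closest later extension of [13] that we know is due to Aminzare and Srivastava [1, 2]. They allow nonlinear diffusions, and also nonlinear and noisy couplings, which we do not consider. For (1) their condition is again (2). Koo, Lee and Shim [9] characterize common-noise contraction in a given Finsler distance. Contraction forces any two solutions to merge, a property that the nodes of Section 5 need not have.

The comparison of $\sigma\lambda_2$ with a Lyapunov exponent is the master stability criterion [12]. Della Rossa and DeLellis [5] developed it as a local test for noisy networks. The principle that local stability and accessibility give global convergence goes back to Baxendale [4]; see also [7]. Földes and Stacy [8] prove a general version for invariant sets of Markov processes, assuming that every stationary distribution on the set is transversally stable.

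For time-invariant dissipative nodes, almost sure synchronization under $\sigma\lambda_2>\Lambda$ is an instance of that principle. Theorem 1 adds an estimate that is uniform over all initial states, together with its converse, and it needs neither time invariance nor a stationary distribution. Theorems 2 and 3 are the main novelty. They apply when a stationary distribution on the synchronization manifold is transversally *unstable*, so that these criteria fail.

Our proofs borrow several ideas. Lemma 1 is an average Lyapunov function argument in the spirit of [8]. The concave rescaling in Lemma 2 is familiar from reflection couplings [6]. Anti-synchrony subspaces were studied, as invariant sets of deterministic networks, in [10, 11].

## 2 Mathematical Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $1_N$ for the vector of ones and $Df$ for the Jacobian in $x$. We set $\log0=-\infty$. The letter $C$ denotes constants that may change from line to line.

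### 2.2 Stochastic differential equations

If $dY=\alpha\,dt+\beta\,db$, we call $\alpha$ the drift of $Y$ and $\beta$ its diffusion coefficient. The filtration is $(\mathcal F_t)$. The first lemma allows the drift to be positive on a set $\mathcal K$, provided that $Y$ is likely to decrease over a window that starts in $\mathcal K$.

**Lemma 1.** *For all $c_0,\eta>0$ there is $\epsilon>0$ with the following property. Let $X$ be a continuous adapted process, $\mathcal K$ a closed set, $T\ge1$ and $\eta'>0$. Suppose that $dY=\alpha\,dt+\beta\,db$ satisfies:*

*(i) $\alpha\le c_0$ and $|\beta|\le c_0$, and $\alpha\le-\eta'$ whenever $X\notin\mathcal K$;*

*(ii) for every stopping time $\tau$, $\ \mathbb P(Y_{\tau+T}-Y_\tau>-\eta T\mid\mathcal F_\tau)\le\epsilon$ on $\{\tau<\infty,\ X_\tau\in\mathcal K\}$.*

*Then $\mathbb E\sup_{t\ge0}\mathrm e^{p(Y_t-Y_0+\gamma t)}\le C$, where $p,\gamma,C>0$ depend only on $c_0,\eta,\eta',T$.*

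*Proof.* Let $\tau_1$ be the first time at which $X\in\mathcal K$, and let $\tau_{k+1}$ be the first such time in $[\tau_k+T,\infty)$. On $\{\tau_k<\infty\}$ put
$$\Delta_k=\max\{-\eta,\ (Y_{\tau_k+T}-Y_{\tau_k})/T\}.$$
We have $|\Delta_k|\le\eta+c_0+T^{-1}|\int_{\tau_k}^{\tau_k+T}\beta\,db|$. Hence $\mathbb E[\mathrm e^{2|\Delta_k|}\mid\mathcal F_{\tau_k}]$ is bounded in terms of $c_0$ and $\eta$ only. By (ii) and the Cauchy–Schwarz inequality,
$$\mathbb E[\Delta_k\mid\mathcal F_{\tau_k}]\le-\eta+C(c_0,\eta)\sqrt\epsilon.$$
Choose $\epsilon$ so that the right side is at most $-\eta/2$.

Let $\gamma=\min\{\eta,\eta'\}/4$ and $Q_t=\mathrm e^{2p(Y_t-Y_0+\gamma t)}$. For small $p$, the inequality $\mathrm e^u\le1+u+u^2\mathrm e^{|u|}$ gives
$$\mathbb E[Q_{\tau_k+T}\mid\mathcal F_{\tau_k}]\le\vartheta Q_{\tau_k}$$
with a constant $\vartheta<1$. The drift of $Q$ is $2p(\alpha+\gamma+p\beta^2)Q$. For small $p$ it is at most $Q$, and it is nonpositive while $X\notin\mathcal K$. Thus $\mathbb E[Q_{\tau_k};\tau_k<\infty]\le\vartheta^{k-1}$.

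Apply the maximal inequality for nonnegative supermartingales to $Q$ on $[0,\tau_1]$, and to $\mathrm e^{-\min\{t-\tau_k,T\}}Q_t$ on $[\tau_k,\tau_{k+1}]$. Summing over $k$ gives
$$\mathbb P\big(\sup_t Q_t>u\big)\le\frac1u\Big(1+\frac{\mathrm e^T}{1-\vartheta}\Big).$$
Hence $\mathbb E\sup_t Q_t^{1/2}\le C$. ∎

**Lemma 2.** *Let $c_0,c_1,\eta>0$ and $\ell_-<\ell_+$. There are $\theta>0$ and a concave function $\Psi$, with $\theta\le\Psi'\le1$ and $\Psi(\ell)=\ell$ for $\ell\le\ell_-$, such that the following holds. Suppose that $d\ell=\alpha\,dt+\beta\,db$ with $\alpha\le c_0$ and $c_1\le\beta\le c_0$, and that $\alpha\le-\eta$ whenever $\ell\ge\ell_+$. Then the drift of $\Psi(\ell)$ is at most $-\theta\eta$ while $\ell>\ell_-$. In particular, $\ell$ reaches $(-\infty,\ell_-]$ a.s.*

*Proof.* Put $k=2(c_0+\eta)/c_1^2$. Let $\Psi'(\ell)=\mathrm e^{-k(\ell-\ell_-)}$ on $[\ell_-,\ell_+]$, extend $\Psi'$ continuously by constants, and set $\theta=\Psi'(\ell_+)$. Itô's formula applies because $\Psi'$ is Lipschitz. The drift is $\Psi'(\ell)(\alpha-k\beta^2/2)$ on $(\ell_-,\ell_+)$ and $\theta\alpha$ above $\ell_+$. Both are at most $-\theta\eta$. The last assertion follows by optional stopping. ∎

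### 2.3 Complex networks

The graph has $N\ge2$ vertices and weights $a_{ij}=a_{ji}\ge0$, and it is connected. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $v_1,\dots,v_N$.

**Definition 1.** An *anti-synchrony subspace* is a nonzero $L$-invariant subspace of $1_N^\perp$ that is spanned by vectors in $\{0,1,-1\}^N$ with disjoint supports. We let $\lambda_\pm$ be the least eigenvalue of $L$ on any such subspace, with $\lambda_\pm=+\infty$ if there is none.

There are finitely many candidate subspaces, and $\lambda_\pm\ge\lambda_2$.

**Lemma 3.** *(a) The proportion of simple graphs on $N$ labelled vertices that are connected and have $\lambda_\pm=+\infty$ tends to $1$ as $N\to\infty$.*

*(b) Fix a connected graph with $N\ge3$. For Lebesgue-almost all positive edge weights, $L$ has simple spectrum and $\sum_iv_j(i)^k\ne0$ for all $j\ge2$ and all integers $k\ge2$.*

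*Proof.* (a) Include each edge independently with probability $1/2$. The graph is connected with probability tending to $1$.

Fix nonzero vectors $\chi_1,\dots,\chi_k\in\{0,\pm1\}^N$ with zero sums and disjoint supports $S_1,\dots,S_k$, ordered by decreasing size. Let $S_0$ be the set of remaining vertices. There are at most $(2k+1)^N$ such choices. If the span is $L$-invariant, then for all $j,l\ge1$ the vector $L\chi_l$ vanishes on $S_0$ and $\chi_j(i)(L\chi_l)_i$ is constant in $i\in S_j$.

The variables $(L\chi_l)_i$ with $i\in S_j$ and $0\le j<l$ depend on disjoint sets of edges. Each takes any given value with probability at most $1/2$. Since $|S_j|\ge2$ for $j\ge 1$, invariance has probability at most $2^{-M}$, where
$$M=k|S_0|+\sum_{1\le j<l}(|S_j|-1)\ \ge\ k|S_0|+\sum_{1\le j<l}\frac{|S_j|+|S_l|}4\ \ge\ \frac{(k-1)N}4 .$$
We take a union bound in three cases.

- The choices with $k\ge30$ contribute at most $\sum_{k\ge30}\big((2k+1)2^{-(k-1)/4}\big)^N$, which tends to $0$.
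- There are $O(2^{0.6N})$ choices with $k<30$ and $|S_0|\ge0.95N$. Each has probability at most $2^{-0.95N}$.
- For the remaining $O(59^N)$ choices, the sets $\{\chi_1=1\}$ and $\{\chi_1=-1\}$ have a common size $d\ge N/1200$. Condition on all edges except those between these two sets. The numbers $(L\chi_1)_i/2$ with $\chi_1(i)=1$ are then independent shifted binomial variables with parameters $(d,1/2)$. They are all equal with probability at most $d^{-(d-1)/2}=o(59^{-N})$.

(b) Fix $k$. Consider the complex weights for which the equations $v\wedge Lv=0$, $\sum_i v(i)=0$ and $\sum_i v(i)^k=0$ have a solution $v\in\mathbb C^N\setminus\{0\}$. They form an algebraic set, by projective elimination. So do the weights for which $L$ has a multiple eigenvalue. It is enough to find one nonnegative weight vector outside both sets, since their real points are then null sets and there are countably many $k$.

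Start from a three-vertex path with two different positive weights. Its spectrum is simple. None of $(1,0,-1)$, $(1,-1,0)$, $(0,1,-1)$ is an eigenvector. So, up to sign and order, each eigenvector with zero sum is $(u,w,-u-w)$ with $u,w>0$, and its $k$-th power sum is nonzero.

Now attach the other vertices one at a time, each by one edge of small weight. Suppose $j\ge3$ vertices are already in place. As the new weight tends to $0$, the zero-sum eigenvectors converge in direction to the old ones, extended by $0$, and to $(1,\dots,1,-j)$. Since $j+(-j)^k\ne0$, both properties persist for a small positive weight. ∎

## 3 Problem statement

We consider (1) with $\sigma>0$. The functions $f,g$ are continuous and of class $C^2$ in $x$. They and their first two $x$-derivatives are bounded on $\mathbb R^+\times B$ for every ball $B$. For all $t,x,x'$ we assume:

- **(H1)** $(x-x')^T(f(t,x)-f(t,x'))\le K_f|x-x'|^2$;
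- **(H2)** $|g(t,x)-g(t,x')|\le K_g|x-x'|$;
- **(H3)** $(x-x')^T(g(t,x)-g(t,x'))\ge\bar K_g|x-x'|^2$, with $\bar K_g>0$.

Let $X$, $F$ and $G$ stack the vectors $x_i$, $f(t,x_i)$ and $g(t,x_i)$. Put
$$s=\frac1N\sum_ix_i,\qquad e=X-1_N\otimes s.$$
For large $C$ the process $\mathrm e^{-Ct}(1+|X|^2)$ is a supermartingale, so solutions are global.

**Definition 2.** Network (1) achieves *stochastic synchronization* if, for every initial time $t_0$ and state $X(t_0)$,
$$\limsup_{t\to\infty}\frac1t\log|e(t)|<0\quad\text{a.s.}$$
The synchronization is *uniform* if there are $p,\gamma,C>0$ such that, for all $t_0$ and $X(t_0)$,
$$\mathbb E\sup_{t\ge t_0}\big(\mathrm e^{\gamma(t-t_0)}|e(t)|\big)^p\le C|e(t_0)|^p.\tag{3}$$

The first notion is the one used in [13], and (3) implies it.

Our conditions involve a single node and its variational equation,
$$dy=f(t,y)\,dt+g(t,y)\,db,\qquad dJ=Df(t,y)J\,dt+Dg(t,y)J\,db,$$
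with $y(t_0)=x$ and $J(t_0)=I_n$. Write $y_T,J_T$ for the values at time $t_0+T$.

**Definition 3.** The *node exponent* $\Lambda$ is the infimum of the numbers $\lambda$ such that, for every $R$,
$$\lim_{T\to\infty}\ \sup_{t_0\ge0,\ |x|\le R}\mathbb P\big(|J_T|>\mathrm e^{\lambda T}\big)=0.\tag{4}$$
The *one-sided Lipschitz constant at infinity* is
$$K_\infty=\lim_{R\to\infty}\sup\{v^TDf(t,x)v:\ t\ge0,\ |x|\ge R,\ |v|=1\}\in[-\infty,K_f].$$

### A discussion on the model

(H1)–(H3) are the first three hypotheses of [13, Theorem 2], with the constants normalized as in its proof. The third is stated there with an absolute value. For $\bar K_g>0$ the sign inside is constant, so that form reduces to (H3) after replacing $(g,b)$ by $(-g,-b)$ if necessary. We do not treat $\bar K_g=0$.

Neither $\Lambda$ nor $K_\infty$ depends on the graph. For saturating drifts such as $rx-x^3$ we have $K_\infty=-\infty$.

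## 4 Necessary and sufficient conditions for stochastic synchronization

### 4.1 The threshold for uniform synchronization

**Theorem 1.** *Assume (H1)–(H3). Then $\Lambda\le K_f+\kappa$. If $\sigma\lambda_2>K_\infty+\kappa$, then (1) achieves uniform stochastic synchronization if and only if*
$$\sigma\lambda_2>\Lambda.$$
*In that case $\limsup_{t\to\infty}t^{-1}\log|e(t)|\le\max\{\Lambda,K_\infty+\kappa\}-\sigma\lambda_2$ a.s.*

*Proof.* For a unit vector $v$, the process $\log|Jv|$ has drift at most $K_f+\kappa$ and diffusion coefficient in $[\bar K_g,K_g]$. Chebyshev's inequality, applied to each column of $J$, gives $\Lambda\le K_f+\kappa$.

*Step 1: the error dynamics.* If $e(t_0)=0$ then $e\equiv0$, so let $e(t_0)\ne0$. Let $\Pi$ be the orthogonal projection $X\mapsto e$ and put $\ell=\log|e|$. Itô's formula gives $d\ell=\alpha\,dt+\beta\,db$, with
$$\beta=\frac{e^TG}{|e|^2},\qquad\alpha=\frac{e^TF-\sigma e^T(L\otimes I_n)e+\frac12|\Pi G|^2}{|e|^2}-\beta^2 .$$
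These expressions do not change if we subtract $1_N\otimes f(t,s)$ from $F$ and $1_N\otimes g(t,s)$ from $G$. Therefore
$$\bar K_g\le\beta\le K_g,\qquad\alpha\le K_f+\kappa-\sigma\lambda_2.\tag{5}$$
Moreover $|\alpha|$ is bounded while $X$ is bounded, so $e$ never vanishes.

Let $0<\eta<\sigma\lambda_2-K_\infty-\kappa$ and choose $K'\in(K_\infty,\ \sigma\lambda_2-\kappa-\eta)$. Outside some ball $B$ we have $v^TDf\,v\le K'$ for all unit $v$. Integration along the segment from $s$ to $x_i$ gives
$$(x_i-s)^T(f(t,x_i)-f(t,s))\le K'|x_i-s|^2+C|x_i-s|,$$
and the last term can be dropped if the segment misses $B$. Hence there are $R_1,R$ such that
$$\alpha\le-\eta\quad\text{whenever }|e|\ge R_1\text{ or }|X|\ge R.\tag{6}$$

*Step 2: linearization.* Let $x=s(t_0)$ and $e_0=e(t_0)$. For fixed $T$ we claim that
$$X(t_0+T)=1_N\otimes y_T+(\mathrm e^{-\sigma LT}\otimes J_T)e_0+\varrho,\tag{7}$$
where $|\varrho|/|e_0|\to0$ in probability as $e_0\to0$, uniformly in $t_0$ and in bounded $x$.

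The first term on the right solves (1), and the second solves the variational equation of (1) along the first. Stop when $X$ or $1_N\otimes y$ leaves a large ball. By the supermartingale bound of Section 3, this happens before $t_0+T$ with uniformly small probability. For the stopped processes, Gronwall's inequality gives $\mathbb E|X-1_N\otimes y|^4\le C|e_0|^4$. Taylor's formula and a second use of Gronwall's inequality give $\mathbb E|\varrho|^2\le C|e_0|^4$. This proves the claim.

*Step 3: necessity.* Assume (3). Take $e_0=c\,v_2\otimes v$ with $|v|=1$, and let $c\to0$. By (7) and Fatou's lemma,
$$\mathbb E|J_Tv|^p\le C\mathrm e^{p(\sigma\lambda_2-\gamma)T}$$
for all $t_0,x,T$. Markov's inequality gives $\Lambda\le\sigma\lambda_2-\gamma$.

*Step 4: sufficiency.* Fix $0<\eta<\sigma\lambda_2-\max\{\Lambda,K_\infty+\kappa\}$ and take $R_1,R$ from (6). Let $c_0>0$ exceed the upper bounds in (5), and take $\epsilon$ from Lemma 1.

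The middle term of (7) has norm at most $\mathrm e^{-\sigma\lambda_2T}|J_T||e_0|$. By (4) and (7) we can therefore choose first $T\ge1$ and then $\delta\in(0,R_1)$ such that
$$\mathbb P\big(\ell(t_0+T)-\ell(t_0)>-\eta T\big)\le\epsilon\quad\text{if }X(t_0)\in\mathcal K:=\{|X|\le R,\ |e|\le\delta\}.\tag{8}$$

Take $\Psi$ from Lemma 2, with $c_1=\bar K_g$, $\ell_-=\log\delta$ and $\ell_+=\log R_1$. Put $Y_t=\Psi(\ell(t_0+t))$. By Lemma 2 and (6), condition (i) of Lemma 1 holds with $\eta'=\theta\eta$. We have $\Psi(\ell)\le\ell$, with equality on $\mathcal K$. So (8) and the strong Markov property give condition (ii).

Thus $M=\sup_t(Y_t-Y_0+\gamma t)\ge0$ satisfies $\mathbb E\,\mathrm e^{pM}\le C$, with constants independent of the initial data. Since $\theta\le\Psi'\le1$,
$$\ell(t_0+t)-\ell(t_0)\le M/\theta-\gamma t .$$
This is (3), with exponent $p\theta$.

*Step 5: the rate.* Let $0<\eta_1<\eta$. After a new choice of $\epsilon$, $T$ and $\delta$ in (8), Lemma 1 applies to
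$$\ell(t_0+t)+\eta_1t-(c_0+\eta)\int_{t_0}^{t_0+t}\mathbf 1_{\{|e(u)|>\delta\}}\,du,$$
with both of its rates equal to $\eta-\eta_1$. So this process is bounded above a.s. The integral stays bounded because $e\to0$. Hence $\limsup t^{-1}\ell(t)\le-\eta_1$. Finally, let $\eta_1$ and $\eta$ increase to $\sigma\lambda_2-\max\{\Lambda,K_\infty+\kappa\}$. ∎

#### Remarks on Theorem 1

- Condition (2) implies both inequalities on $\sigma\lambda_2$ in Theorem 1. So, under the assumptions of Section 3, the theorem contains [13, Theorem 2].
- The gain can be arbitrarily large. For $f=1+rx-x^3$ and $g=\nu x$, condition (2) reads $\sigma\lambda_2>r-\nu^2/2$, whereas $\Lambda\le0$ by the proof of Theorem 3.
- For time-invariant dissipative nodes, $\Lambda$ is the usual top Lyapunov exponent. We check this next, adapting the argument of [14].

**Proposition 1.** *Assume (H1)–(H3), with $f,g$ independent of $t$ and $K_\infty+\kappa<0$. Then the laws of $y_T$, for $T\ge0$ and bounded $x$, are tight. Moreover $\Lambda=\sup_\mu\lambda(\mu)$, where $\mu$ ranges over the ergodic stationary distributions of $y$ and $\lambda(\mu)$ is the a.s. limit of $T^{-1}\log|J_T|$ for $\mu$-almost every $x$.*

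*Proof.* For small $p>0$ and $W=(1+|y|^2)^{p/2}$, the drift of $W$ is at most $C-cW$ with $c>0$. This gives tightness. The limits $\lambda(\mu)$ exist by Kingman's theorem, and (4) gives $\lambda(\mu)\le\Lambda$.

Let $\lambda>\sup_\mu\lambda(\mu)$ and put $\phi_T(x)=\mathbb E(\log|J_T|-\lambda T)^+$. The $L^2$ norm of $\log^+|J_T|$ is at most $C(1+T)$, so $\phi_T$ is bounded and continuous. Also $\phi_{T+S}(x)\le\phi_T(x)+\mathbb E\,\phi_S(y_T)$. Iterating this inequality and averaging over the position of the first block gives, for fixed $S$,
$$\frac{\phi_T(x)}T\le\frac1S\int\phi_S\,d\mu_{x,T}+O(1/T),$$
where $\mu_{x,T}$ is the mean occupation measure of $y$ on $[0,T]$.

As $T\to\infty$ with $x$ bounded, these measures are tight and every limit point $\mu$ is stationary. Ergodic decomposition and uniform integrability give $S^{-1}\int\phi_S\,d\mu\to0$ as $S\to\infty$. So $\phi_T/T\to0$ locally uniformly, and Markov's inequality gives $\Lambda\le\lambda$. ∎

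### 4.2 Synchronization below the Lyapunov threshold

From now on we assume:

- **(A)** $g(t,x)=\nu x$ with $\nu>0$, and $f$ is time-invariant and real analytic, with $K_\infty<\nu^2/2$.

Then (H1)–(H3) hold with $\kappa=-\nu^2/2$.

Suppose that $f(0)=0$. If this equilibrium is strongly unstable, then $\Lambda$ is large. Near the origin, however, the mean $s$ grows along with the error $e$, which suggests measuring relative errors. Put $m(x)=\min\{|x|,1\}$. We define the *relative exponent* $\Lambda_0$ as in (4), with $x\ne0$ and with $|J_T|$ replaced by
$$|J_T|\,\frac{m(x)}{m(y_T)}.$$

Let $A=Df(0)$ and $\mathcal A=I_N\otimes A-\sigma L\otimes I_n$, and write the drift of (1) as $\Phi(X)=\mathcal AX+\mathcal R(X)$. Let $E^s$ and $E^u$ be the spectral subspaces of $\mathcal A$ for the eigenvalues with real part $<\nu^2/2$ and $\ge\nu^2/2$, respectively. The spectral projections are $\Pi_s$ and $\Pi_u$.

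**Definition 4.** A *trap* is a nonempty closed subset of $\{s=0\}$ that is invariant under multiplication by positive numbers and forward invariant for the noise-free network $\dot X=\Phi(X)$.

**Theorem 2.** *Assume (A). Suppose that $f(0)=0$, that $Df(0)$ is diagonalizable over $\mathbb C$ and that $\sigma\lambda_2>\Lambda_0$. Then (1) achieves stochastic synchronization if and only if every trap is contained in $E^s$.*

*Proof.* Take $t_0=0$ and put $\xi(t)=\exp(\nu b(t)-\nu^2t/2)$. Then $X=\xi Z$, where
$$\dot Z=\xi^{-1}\Phi(\xi Z)=\mathcal AZ+\xi^{-1}\mathcal R(\xi Z),\qquad Z(0)=X(0).\tag{9}$$
The right side is analytic in $(\xi,Z)$, including at $\xi=0$, and $|Z(t)|\le\mathrm e^{K_ft}|Z(0)|$. So (9) can be solved for every locally bounded measurable input $\xi\ge0$. The solution depends continuously on $Z(0)$, and on $\xi$ under locally bounded almost everywhere convergence.

A closed cone that is forward invariant for $\Phi$ is invariant for (9) with piecewise constant positive inputs. By approximation it is invariant for continuous inputs $\xi\ge0$. In particular, *such a cone is invariant for (1) and for $\mathrm e^{t\mathcal A}$, $t\ge0$.*

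Let $h(X)$ be the probability that $e\to0$ exponentially when the initial state is $X$. Note that $h=1$ on $\{e=0\}$. Steps 1–3 prove sufficiency and Step 4 proves necessity.

*Step 1: $h\ge1/2$ when the relative error is small.* Without changing $\Lambda_0$, replace $m$ by a smooth nondecreasing function of $|x|$ that equals $|x|$ near $0$ and $1$ for large $|x|$. Use the same function on $\mathbb R^{Nn}$. Since $f(0)=0$, the processes $\log m(X)$ and $\log m(y)$ have bounded drift and diffusion coefficients, which vanish for large states.

Fix $0<\eta<\sigma\lambda_2-\max\{\Lambda_0,0\}$ and put $Y=\log(|e|/m(X))$. By (5) and (6), there are $c_0$ and $R$ such that the drift of $Y$ is at most $c_0$, and at most $-\eta$ for $|X|\ge R$, while its diffusion coefficient has modulus at most $c_0$.

Start from a nonzero point of
$$\mathcal K=\{|X|\le R,\ |e|\le\delta m(X)\}$$
and let $x=s(0)$. For small $\delta$ we have $m(X(0))\le Cm(x)$. For fixed $T$, both $|J_T|$ and $m(x)/m(y_T)$ are bounded in probability, uniformly in $x$. So (7) shows that $|X(T)-1_N\otimes y_T|/m(y_T)\to0$ in probability as $\delta\to0$. With probability tending to $1$ we then have $m(X(T))\ge m(y_T)$, and hence
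$$\mathrm e^{Y_T-Y_0}\le C\,\frac{m(x)}{m(y_T)}\Big(\mathrm e^{-\sigma\lambda_2T}|J_T|+\frac{|\varrho|}{|e_0|}\Big),$$
with $C$ independent of $T$. Choosing first $T$ large and then $\delta$ small, we obtain condition (ii) of Lemma 1 for $Y$.

Lemma 1 therefore applies to
$$\tilde Y_t=Y_t-(c_0+\eta)\int_0^t\mathbf 1_{\{Y_u>\log\delta\}}\,du .$$
There is a constant $M$ such that, with probability at least $1/2$, $\tilde Y_t\le Y_0+M-\gamma t$ for all $t$. If $Y_0<\log\delta-M$, then on this event $Y$ never reaches $\log\delta$, so $Y=\tilde Y$. Thus $h\ge1/2$ on the open set
$$\mathcal U=\{|e|<\delta\mathrm e^{-M}m(X)\}.$$

*Step 2: the states that cannot reach $\mathcal U$ form a trap.* Let $\pi(X)$ be the probability of ever visiting $\mathcal U$. This function is lower semicontinuous, and $h\ge\pi/2$. The set $\mathcal Z=\{\pi=0\}$ is closed and contains $0$.

Wiener measure has full support. So $X(0)\in\mathcal Z$ if and only if $\xi Z$ avoids $\mathcal U$ for every continuous positive input with $\xi(0)=1$. By concatenating inputs, we see that all these paths stay in $\mathcal Z$. The input $\xi\equiv1$ shows that $\mathcal Z$ is forward invariant for $\Phi$. Inputs that move from $1$ to $c>0$ in a vanishing time show that $c\mathcal Z\subset\mathcal Z$.

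Suppose that some $X\in\mathcal Z$ has mean $s\ne0$, and let $\lambda\in(\Lambda_0,\sigma\lambda_2)$. Take $x=cs$ in the definition of $\Lambda_0$ and let $c\to0$. Then $J_T\to\xi(T)\mathrm e^{TA}$ and $y_T/c\to\xi(T)\mathrm e^{TA}s$. Hence
$$\frac{|\mathrm e^{TA}|\,|s|}{|\mathrm e^{TA}s|}\le\mathrm e^{\lambda T}\quad\text{for all large }T.$$
The point $\mathrm e^{T\mathcal A}X\in\mathcal Z$ has mean $\mathrm e^{TA}s$ and error of norm at most $\mathrm e^{-\sigma\lambda_2T}|\mathrm e^{TA}||e|$. The ratio of its error to its mean thus tends to $0$. For large $T$, a small positive multiple of this point lies in $\mathcal U$, which is a contradiction. So $\mathcal Z$ is a trap.

*Step 3: sufficiency.* Assume $\mathcal Z\subset E^s$. Since $\mathcal A$ is diagonalizable, it is normal for some inner product, with norm $\|\cdot\|$. Write $u=\Pi_uX$ and $w=\Pi_sX$. These vectors are orthogonal, and for some $\eta_0>0$,
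$$\langle\mathcal Au,u\rangle\ge\tfrac{\nu^2}2\|u\|^2,\qquad\langle\mathcal Aw,w\rangle\le\big(\tfrac{\nu^2}2-3\eta_0\big)\|w\|^2 .$$
Choose $C_0>0$ with $\|\mathcal R(X)\|\le\frac12C_0\|X\|^2$ for $\|X\|\le1$, and then $\delta_0\in(0,1]$ with $C_0\delta_0\le\eta_0$. For $0<\|X\|\le\delta_0$, Itô's formula gives
$$\begin{aligned}d\log\|u\|&\ge-C_0\|u\|\,dt+\nu\,db&&\text{if }\|u\|\ge\|w\|,\\ d\log\|w\|&\le-2\eta_0\,dt+\nu\,db&&\text{if }\|w\|\ge\|u\|.\end{aligned}\tag{10}$$

The noise cancels in $\log(\|u\|/\|w\|)$, and the derivative of this quantity is at least $\eta_0$ when $\|u\|=\|w\|$. So the solution cannot leave the cone $\mathcal Q=\{\|u\|\ge\|w\|\}$ while $\|X\|\le\delta_0$.

During that time $\log\|u\|$ dominates a solution of $dz=-C_0\mathrm e^zdt+\nu\,db$. This diffusion is recurrent, since its scale density $\exp(2C_0\mathrm e^z/\nu^2)$ is at least $1$. Hence, from any nonzero point of $\mathcal Q$ with $\|X\|\le\delta_0$, the solution a.s. reaches
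$$\Sigma=\mathcal Q\cap\{\|X\|=\delta_0\}.$$
The set $\Sigma$ is compact and disjoint from $E^s\supset\mathcal Z$. By lower semicontinuity of $\pi$, there is $c_*\in(0,1]$ with $h\ge c_*$ on $\Sigma$.

Choose $\delta_1>0$ so that the event
$$\sqrt2\,\delta_1\sup_t\mathrm e^{-2\eta_0t+\nu b(t)}<\delta_0$$
has probability at least $1/2$. Let $0<\|X(0)\|\le\delta_1$. On this event, (10) shows that the solution either tends to $0$ exponentially without entering $\mathcal Q$, or enters $\mathcal Q$ while $\|X\|<\delta_0$. Therefore $h\ge c_*/2$ on $\{\|X\|\le\delta_1\}$.

The process $\log|X|$ has diffusion coefficient $\nu$. Its drift is bounded above, and is at most a negative constant for large $|X|$, because $K_\infty<\nu^2/2$. By Lemma 2, every solution reaches $\{\|X\|\le\delta_1\}$ a.s. So $h\ge c_*/2$ everywhere. By Lévy's zero–one law, $h(X(t))$ converges a.s. to the indicator of exponential synchronization. That indicator must therefore equal $1$.

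*Step 4: necessity.* A solution that starts in a trap stays in it, and there $e=X$. It thus suffices to prove:
$$X(0)\notin E^s\quad\Longrightarrow\quad\mathbb P\big(X(t)\to0\text{ exponentially}\big)=0.\tag{11}$$

For $\zeta\in\mathbb C$ put $\xi_\zeta(t)=\mathrm e^{\zeta\min\{t,1\}}\xi(t)$. For real $\zeta$, the laws of $\xi_\zeta$ and $\xi$ are equivalent by the Cameron–Martin theorem. By Fubini's theorem, a measurable set of paths is therefore null if, for each $\xi$, it contains $\xi_\zeta$ for only countably many real $\zeta$. We use this twice.

(a) Let $k\ge1$ be an integer. With input $\xi_\zeta$, the vector $\Pi_uZ(k)$ is real analytic in $\zeta\in\mathbb R$. It tends to $\mathrm e^{k\mathcal A}\Pi_uX(0)\ne0$ as $\zeta\to-\infty$, so it has countably many zeros. Hence, a.s., $X(k)\notin E^s$ for all $k$.

(b) Let $\rho<\nu^2/2$ be a rational number larger than the real parts of the eigenvalues of $\mathcal A$ on $E^s$. Write $\|Z\|_\rho=\sup_{t\ge0}\mathrm e^{-\rho t}|Z(t)|$, and likewise $\|\xi\|_{-\rho}$. We show that there is $\delta_\rho>0$ such that
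$$\mathbb P\big(\|\xi\|_{-\rho}\|Z\|_\rho<\delta_\rho\big)=0\quad\text{for every }X(0)\notin E^s .$$

It is enough to treat the events $\{\|Z\|_\rho\le R,\ \|\xi\|_{-\rho}<\delta_\rho/R\}$ with rational $R\ge|X(0)|$. On such an event, variation of constants shows that $Z$ is a fixed point of the Lyapunov–Perron map
$$(\mathcal T_\xi Z)(t)=\mathrm e^{t\mathcal A}\Pi_sX(0)+\int_0^t\mathrm e^{(t-\tau)\mathcal A}\Pi_s\mathcal N(\tau)\,d\tau-\int_t^\infty\mathrm e^{(t-\tau)\mathcal A}\Pi_u\mathcal N(\tau)\,d\tau,$$
where $\mathcal N=\xi^{-1}\mathcal R(\xi Z)$.

The first term has norm at most $C_\rho R$ for some $C_\rho\ge1$, and the integral operators are bounded for $\|\cdot\|_\rho$. The function $\mathcal R$ extends holomorphically near $0$ and vanishes there to second order. So on the ball $\|Z\|_\rho\le2C_\rho R$ of continuous complex-valued functions, the map $Z\mapsto\mathcal N$ has Lipschitz constant $O(\delta_\rho)$. For small $\delta_\rho$, independent of $R$ and $X(0)$, the map $\mathcal T_\xi$ is thus a $\frac12$-contraction of this ball for every complex input with $\|\xi\|_{-\rho}<\delta_\rho/R$.

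For fixed $\xi$, the set $\{\zeta:\|\xi_\zeta\|_{-\rho}<\delta_\rho/R\}$ is empty or an open left half-plane. On it, the fixed point $Z^\zeta$ is holomorphic in $\zeta$, as a uniform limit of Picard iterates. Since $|\mathcal N|\le C|\xi_\zeta||Z^\zeta|^2$, dominated convergence gives $\Pi_uZ^\zeta(0)\to0$ as $\zeta\to-\infty$. So $\Pi_uZ^\zeta(0)$ equals the nonzero vector $\Pi_uX(0)$ for only countably many $\zeta$. The event is therefore null.

Finally, $t^{-1}\log\xi(t)\to-\nu^2/2$ a.s. If $X\to0$ exponentially, then for some $\rho$ as in (b) both $\mathrm e^{\rho t}\xi(t)$ and $\mathrm e^{-\rho t}|Z(t)|$ tend to $0$. For the solution restarted at time $k$, the product of norms in (b) equals
$$\sup_{t\ge k}\mathrm e^{\rho t}\xi(t)\cdot\sup_{t\ge k}\mathrm e^{-\rho t}|Z(t)|,$$
which is less than $\delta_\rho$ for large $k$. By (a), (b) and the Markov property, this has probability zero for each $\rho$ and $k$. This proves (11). ∎

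For scalar nodes, both the exponent and the traps can be determined.

**Theorem 3.** *Assume (A) with $n=1$. Then (1) achieves stochastic synchronization if and only if*
$$f\text{ is not odd}\qquad\text{or}\qquad\sigma\lambda_\pm>f'(0)-\frac{\nu^2}2 .$$

*Proof. Step 1: the exponents.* We show that $\Lambda_0\le0$ if $f(0)=0$, and that $\Lambda\le0$ otherwise. The computation is a localized form of the classical formula for the Lyapunov exponent of a scalar diffusion [3].

If $U'=q$, then $\log J+U(y)$ has diffusion coefficient $\nu(1+yq(y))$ and drift $\mathcal Gq(y)$, where
$$\mathcal Gq=f'-\tfrac{\nu^2}2+fq+\tfrac{\nu^2}2x^2q'.$$
For $q_0=-2f/(\nu^2x^2)$ we find
$$\mathcal Gq_0=-\tfrac12\Big(\nu-\frac{2f}{\nu x}\Big)^2\le0 .$$
We modify $q_0$ near infinity and near zero using smooth cutoffs $\psi$ with values in $[0,1]$. For any $q_1$,
$$\mathcal G\big(\psi q_0+(1-\psi)q_1\big)=\psi\,\mathcal Gq_0+(1-\psi)\mathcal Gq_1+\tfrac{\nu^2}2x^2\psi'(q_0-q_1).\tag{12}$$
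Fix $\epsilon>0$. Cutoffs with $|x\psi'|\le\epsilon$ exist because $\int dx/|x|$ diverges at $0$ and at $\infty$.

- For large $|x|$, both $f'$ and $f/x$ are at most $\nu^2/2$. There we pass to $q_1=0$, with $-\epsilon\le x\psi'\le0$. Then $\mathcal Gq_1\le0$, and the last term of (12) is $-\psi'f\le\epsilon\nu^2/2$.
- If $f(0)=0$, we pass near $0$ to $q_1=-1/x$, with $|x\psi'|\le\epsilon$. We do so in a neighborhood where $\mathcal Gq_1=f'-f/x\le\epsilon$. Since $x(q_0-q_1)$ is bounded near $0$, the last term of (12) is $O(\epsilon)$.
- If $f(0)\ne0$, we pass to the constant $q_1=-f(0)/\delta^2$ across $\delta\le|x|\le2\delta$, with $\psi'=O(1/\delta)$. For small $\delta$ and $0<|x|\le2\delta$, both $\mathcal Gq_0$ and $\mathcal Gq_1$ are at most $-c\delta^{-2}$, with $c>0$. The last term of (12) is $O(1/\delta)$, so the sum is negative.

In both cases the resulting $q$ has $\mathcal Gq\le C\epsilon$, with $C$ independent of $\epsilon$, and $xq(x)$ is bounded. If $f(0)=0$, then $U+\log m$ is bounded on $\mathbb R\setminus\{0\}$. If $f(0)\ne0$, then $U$ is bounded. Chebyshev's inequality, followed by $\epsilon\to0$, proves the two claims.

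If $f(0)\ne0$, then $f$ is not odd and Theorem 1 gives synchronization. So assume $f(0)=0$. Theorem 2 applies, and it remains to find the traps. If $f$ is linear, then $f'(0)=K_\infty<\nu^2/2$ and $E^s=\mathbb R^N$, so both sides of the equivalence hold. Assume that $f$ is nonlinear, with Taylor series $\sum_kf_kx^k$.

*Step 2: $f$ is not odd.* On a trap $\mathcal C$ the mean has zero derivative, so
$$\sum_if(cx_i)=0\qquad\text{for all }X\in\mathcal C\text{ and }c>0.\tag{13}$$
Some even $k\ge2$ has $f_k\ne0$. Expanding (13) in $c$ gives $\sum_ix_i^k=0$. Hence $\mathcal C=\{0\}$ and the network synchronizes.

*Step 3: $f$ is odd.* Every anti-synchrony subspace is now a trap. All of them lie in $E^s$ if and only if $\sigma\lambda_\pm>f'(0)-\nu^2/2$. We finish by showing that every trap $\mathcal C\ne\{0\}$ is covered by such subspaces.

Fix an odd $k\ge3$ with $f_k\ne0$. The ideal $\mathcal I$ of real polynomials vanishing on the cone $\mathcal C$ is homogeneous. For homogeneous $P\in\mathcal I$, invariance gives $\nabla P(X)^T\Phi(cX)=0$ for $X\in\mathcal C$ and $c>0$. Expanding in $c$ and using Euler's identity, we find that $\mathcal I$ is stable under the derivations
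$$D_1=\sum_i(LX)_i\,\partial_i,\qquad D_2=\sum_ix_i^k\,\partial_i .$$

Let $\mathcal W$ be one of the finitely many irreducible components of $\mathcal C$ in the Zariski topology, and let $\mathfrak p$ be its prime ideal. Then $\mathfrak p$ is stable too, as in [15]. Indeed, take $Q\notin\mathfrak p$ vanishing on the other components. For $P\in\mathfrak p$ and $D\in\{D_1,D_2\}$,
$$Q\,DP=D(PQ)-P\,DQ\in\mathfrak p,$$
so $DP\in\mathfrak p$.

Let $V=\operatorname{span}\mathcal W\subset1_N^\perp$. Apply $D_1$ and the powers of $D_2$ to the linear forms that vanish on $V$. This shows that $LV\subset V$, and that the entrywise powers $X^{1+j(k-1)}$, $j\ge0$, lie in $V$ for each $X\in\mathcal W$.

Write $X=\sum_lr_l\chi_l$, where the $r_l$ are the distinct nonzero values of $|x_i|$ and the vectors $\chi_l\in\{0,\pm1\}^N$ have disjoint supports. Then
$$X^{1+j(k-1)}=\sum_lr_l\,(r_l^{k-1})^j\chi_l .$$
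By the Vandermonde determinant, every $\chi_l$ lies in $V$. Their span $V(X)$ thus satisfies $X\in V(X)\subset V$. There are only finitely many subspaces $V(X)$, and they cover the irreducible set $\mathcal W$. So one of them contains $\mathcal W$ and equals $V$. Hence $V$ is $\{0\}$ or an anti-synchrony subspace. ∎

**Corollary 1.** *(a) For a proportion tending to $1$ of the simple graphs on $N$ labelled vertices, every scalar network satisfying (A) achieves stochastic synchronization for every $\sigma>0$.*

*(b) Assume (A) in any dimension, with $f(0)=0$, $Df(0)$ diagonalizable over $\mathbb C$ and $K_\infty=-\infty$. Fix $\sigma>0$ and a connected graph with $N\ge3$. For Lebesgue-almost all positive edge weights, $\sigma\lambda_2>\Lambda_0$ implies stochastic synchronization.*

*Proof.* Part (a) follows from Theorem 3 and Lemma 3(a).

For (b), take weights as in Lemma 3(b). Require also that no $\sigma(\lambda_j-\lambda_l)$ with $j\ne l$ is a difference of real parts of eigenvalues of $A$. This excludes finitely many points on each ray of such weights, hence a null set.

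Suppose a trap contains $X=\sum_{j\ge2}v_j\otimes z_j\ne0$. The nonzero terms of
$$\mathrm e^{t\mathcal A}X=\sum_{j\ge2}\mathrm e^{-\sigma\lambda_jt}\,v_j\otimes\mathrm e^{tA}z_j$$
have distinct exponential growth rates. Normalizing and passing to a limit point, we find a point $v_j\otimes z$ of the trap with $z\ne0$.

Identity (13) holds in any dimension. Since $\sum_iv_j(i)^k\ne0$ for $k\ge2$, it forces all Taylor coefficients of order at least $2$ of $c\mapsto f(cz)$ to vanish. Then $z^TDf(cz)z$ is constant in $c$, contradicting $K_\infty=-\infty$. So the only trap is $\{0\}$, and Theorem 2 applies. ∎

## 5 An application: collective decisions under weak noise

The decision process studied in [13] is, with a general coupling strength,
$$dx_i=\Big[rx_i-x_i^3+\sigma\sum_ja_{ij}(x_j-x_i)\Big]dt+\nu x_i\,db,\qquad r,\nu>0.\tag{14}$$
Without noise and for small $\sigma$, it has $2^N$ stable equilibria by the implicit function theorem. Only two of them are consensus states.

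Here $K_\infty=-\infty$ and $\Lambda=r-\nu^2/2$. The upper bound on $\Lambda$ comes from Theorem 1, and the lower bound from the solution $y=0$. So condition (2) is exact for *uniform* synchronization of (14). For stochastic synchronization as defined in [13], Theorem 3 gives instead the exact condition
$$\sigma\lambda_\pm>r-\frac{\nu^2}2 .$$

**Unweighted chains.** The vectors that change sign under reflection of the chain form an anti-synchrony subspace. It contains $v_2$, whose entries are proportional to $\cos(\pi(i-\frac12)/N)$. Hence $\lambda_\pm=\lambda_2$. For the five-node chain simulated in [13], condition (2) is therefore also necessary.

**Typical graphs.** We have $\lambda_\pm=+\infty$ for almost all graphs, and already for a three-node chain with two unequal weights. On these graphs (14) reaches consensus a.s. from every initial state, for all $r,\sigma,\nu>0$. This is not due to an exponential collapse of all opinions to zero. If $r>\nu^2/2$ and $s(0)\ne0$, then $X(0)\notin E^s$, and (11) rules out such a collapse.

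**Biased agents.** Adding a term $a$ or $ax_i^2$ with $a\ne0$ makes the node drift non-odd. Consensus then follows on every connected graph, for all $r,\sigma,\nu>0$.

**Oscillating agents.** Let $n=2$ and $f(x)=(r-|x|^2)x+\omega x^\perp$, where $x^\perp$ is $x$ rotated by $\pi/2$. Again $K_\infty=-\infty$ and $\Lambda=r-\nu^2/2$, and $Df(0)$ is normal. The phase of a single node advances at the constant speed $\omega$, while
$$d\log|y|=(r-\nu^2/2-|y|^2)\,dt+\nu\,db .$$
The derivative of $\log|y_T|$ with respect to $\log|x|$ lies in $(0,1]$, so $|J_T|=|y_T|/|x|$. Thus $|J_T|m(x)/m(y_T)\le\max\{|y_T|,1\}$, and the tightness in Proposition 1 gives $\Lambda_0\le0$. By Corollary 1(b), for any $\sigma,\nu>0$ and any connected graph with $N\ge3$, these oscillators synchronize for almost all edge weights.

## 6 Conclusions

Under (H1)–(H3), with (2) assumed only at infinity, the Lyapunov exponent of one node is the exact threshold for uniform synchronization. Almost sure synchronization can require much less. For scalar nodes satisfying (A), it fails only if the drift is odd and the graph has an anti-synchrony subspace with a Laplacian eigenvalue at most $(f'(0)-\nu^2/2)/\sigma$.

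Two questions remain open. For vector nodes we have not characterized non-uniform synchronization outside the hypotheses of Theorem 2. We have also not estimated the time needed to synchronize. The proofs rely on excursions of the noise that become rare as $\nu\to0$, so this time may be very long for weak noise.
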